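# Secure Sensor Fusion with Unknown Noise Bounds under Time-Varying Attacks: An Exact Condition and a 3q+1 Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redundant sensors protect automated vehicles against attacks, but they differ in accuracy, and their noise bounds may be unknown. We determine when a fusion rule can nevertheless match the worst-case accuracy of the good sensors, up to a factor independent of the bounds. The measurements are linear in an arbitrarily varying signal. An attacker who sees the current noise corrupts up to $q$ of them and may change targets at every sample. The noises are independent and bounded, with densities at most a known multiple of the uniform density. Guarantees hold almost surely after a transient.

We give a necessary and sufficient condition for every sensing matrix and every monotone family of possible good sets. For $N\ge4q$ sensors measuring one scalar, exactly $3q+1$ good sensors are needed. In comparison, $2q+1$ suffice if the bounds are known, and $2q+2$ suffice if the attacked set is fixed. For $k>3q$ good sensors, a polynomial-time weighted median has gain $O(\max\{1,q/(k-3q)\})$, independently of $N$. This order is optimal when $N\ge2k-2q$, even for uniform noise. A rule that also certifies its accuracy needs exactly $4q+1$ good sensors.

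## I. Introduction

A connected and automated vehicle can obtain the distance to its predecessor from radars, LiDARs, cameras and other vehicles. Using many sources makes it possible to outvote the compromised ones. It also brings in poor sources, and weather, ageing or foreign hardware can make it hard to know which these are. Ideally, the fused measurement would be about as accurate as the good sensors, however many poor ones are present.

With known noise bounds, the problem is well understood. In [1], interval measurements are fused by intersection, and $2q+1$ accurate sensors overcome $q$ faulty ones. In [2], this approach is developed for attacked sensors with specified precisions. For linear systems, the corresponding condition is that the state remains observable after any $2q$ sensors are removed [3]–[5].

Unknown noise levels have been studied in other models. The authors of [6]–[8] estimate a common mean from one uncorrupted sample per source, with unknown variances. Our benchmark, the noise level of the $k$-th best sensor, is the one used in [6]. In [9], [10], reliable crowd workers are learned in the presence of a fixed set of adversarial workers.

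Our starting point is the work of Yang and Lv [11], who allow unknown noise bounds and a time-varying attacked set together. For $q<N/2$, they bound the fusion error by three times the *largest* noise bound. Their detection and isolation methods require the bounds to be known. This leaves two questions. Can the accuracy of the good sensors be learned when every sample is attacked? Can the rule know how accurate it is?

The difficulty is that a moving attacker can make a poor sensor look good, by overwriting its readings with accurate ones. The attacker later waits for that sensor to make a large natural error, releases it, and corrupts another sensor to confirm the error. One unit of attack budget then produces two false readings from trusted sensors.

In this paper, we find the exact cost of this ability. We assume independent bounded noise with a known bound on how concentrated it is, and we use no model of the signal's evolution. Theorem 1 characterizes the attainable guarantees for every linear sensing matrix. It implies that $3q$-redundancy of the good sensors is always enough, and that $3q$ cannot be lowered in general. For one scalar variable and $N>4q$, the results are as follows.

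| Noise bounds | Attacked set | Output | Good sensors needed |
|---|---|---|---|
| known | time-varying | estimate | $2q+1$ (classical) |
| unknown | fixed | estimate | at most $2q+2$ (Proposition 1) |
| unknown | time-varying | estimate | exactly $3q+1$ (Corollary 1) |
| unknown | time-varying | estimate and valid error bound | exactly $4q+1$ (Theorem 4) |

The general rule is combinatorial. For a scalar variable, Theorems 2 and 3 give a polynomial-time rule and, for uniform noise, determine the optimal gain up to an absolute constant.

Several tools are borrowed. These are parity relations [12], the use of pairwise agreement to assess sources [13], Lepski's method for choosing a scale [14], and the splitting of $2q$ discrepancies between two attackers [3]. The gap between adaptive estimation and adaptive confidence statements is familiar in statistics [15]. To our knowledge, the exact condition, the $3q+1$ threshold and the optimal gain are new.

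Section II fixes notation and Section III states the model. Section IV contains the main results. Sections V and VI treat isolation and control, Section VII gives examples, and Section VIII concludes.

## II. Preliminaries

### A. Notation

We write $[N]=\{1,\dots,N\}$, $a_+=\max\{a,0\}$, $|S|$ for the size of a set, and $S\triangle S'$ for a symmetric difference. The maximum norm and its induced matrix norm are denoted by $\|\cdot\|$. For $b\in[0,\infty)^N$, the $k$-th smallest entry is $b_{(k)}$, and $b_K=\max_{j\in K}b_j$. All ties are broken by fixed measurable rules.

### B. Redundancy and circuits

Fix $C\in\mathbb R^{N\times n}$ of rank $n<N$, with rows $c_j$. Let $\kappa$ be a constant such that

$$\|z\|\le\kappa\max_{j\in I}|c_jz| \tag{1}$$

for every $z$ and every set $I$ of rows of rank $n$.

**Definition 1 (Redundancy).** A set $S\subseteq[N]$ is *$p$-redundant* if every $z\ne0$ has $c_jz\neq0$ for more than $p$ indices $j\in S$. Equivalently, $S$ keeps rank $n$ when at most $p$ rows are deleted.

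A *circuit* is a minimal linearly dependent set of rows. An index $j\in J$ lies in a circuit contained in $J$ exactly when $c_j$ is spanned by the other rows of $J$. In particular, **a 1-redundant set is the union of the circuits it contains**.

For each circuit $K$, fix a row vector $\lambda_K$ with support $K$ such that $\lambda_KC=0$ and $\sum_j|\lambda_{K,j}|=1$. Let $N_c$ be the number of circuits, and let $\lambda_{\min}$ be the smallest nonzero $|\lambda_{K,j}|$.

## III. System Description

At times $t=1,2,\dots$ the sensors report

$$D(t)=Cx(t)+\nu(t)+\eta(t), \tag{2}$$

where $x(t)\in\mathbb R^n$ is the signal, $\nu(t)$ is noise and $\eta(t)$ is the attack. The *scalar case* is $n=1$ with all $c_j=1$. It is the sampled version of the measurement model in [11], where $x(t)$ is an inter-vehicle distance.

**Assumption 1.** There is a filtration $(\mathcal F_t)$ such that $x(t)$ and all earlier values of $x,\nu,\eta$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the entries of $\nu(t)$ are independent, and $\nu_j(t)$ has a density supported on $[-b_j,b_j]$ and bounded by $L/(2b_j)$. The constants $b_j>0$ are unknown. The constant $L\ge1$ is known.

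The case $L=1$ is uniform noise, as in the examples of [11]. Larger $L$ allows biased and nonstationary noise.

**Assumption 2.** The support $W(t)$ of $\eta(t)$ satisfies $|W(t)|\le q$, where $q\ge1$ is known. The attack may depend on $x(t)$, $\nu(t)$, the past and private randomness.

A process satisfying both assumptions is a *scenario with bounds $b$*. A *fusion rule* computes $\hat x(t)$ from $D(1),\dots,D(t)$, possibly with independent randomization.

**Definition 2 (Attainability).** A *specification* is a nonempty family $\mathcal S$ of nonempty subsets of $[N]$ that is closed under taking supersets. Put

$$b_{\mathcal S}=\min_{S\in\mathcal S}\max_{j\in S}b_j .$$

A rule has *gain* $\gamma$ for $\mathcal S$ if, in every scenario and for all bounds $b$,

$$\limsup_{t\to\infty}\|\hat x(t)-x(t)\|\le\gamma\, b_{\mathcal S}\quad\text{almost surely}. \tag{3}$$

The specification is *attainable* if, for every $L$, some rule has finite gain.

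Thus the estimate must be accurate whenever the accurate sensors form a member of $\mathcal S$, however poor the others are. The family $\mathcal S_k$ of sets with at least $k$ elements has $b_{\mathcal S_k}=b_{(k)}$. The bound in [11] is gain 3 for $\mathcal S_N$.

## IV. Secure Sensor Fusion with Unknown Noise Bounds

### A. The exact condition

**Definition 3 (Confusability).** Two sets $S,S'$ are *confusable* if there is a set $Z$ with $|Z|\le2q$ such that $S\setminus Z$ and $S'\setminus Z$ contain the same circuits.

We first describe what one sample reveals about $b$. Let $\Lambda=4LN_c/\lambda_{\min}$. Call time $\tau$ *typical* if $|\lambda_K\nu(\tau)|\ge b_K/\Lambda$ for every circuit $K$.

A pair $(x',b')\in\mathbb R^n\times[0,\infty)^N$ *explains* $(\tau,t)$ if there are sets $U,U'$, each of size at most $q$, such that

$$
\begin{aligned}
b'_K/\Lambda\le|\lambda_KD(\tau)|&\le b'_K &&\text{for all circuits }K\text{ disjoint from }U,\\
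|D_j(t)-c_jx'|&\le b'_j&&\text{for all }j\notin U'.
\end{aligned} \tag{4}
$$

**Lemma 1.** Given $\mathcal F_\tau$, time $\tau$ is typical with probability at least $3/4$. If $\tau$ is typical, then $(x(t),b)$ explains $(\tau,t)$ for every $t$, and every explanation satisfies

$$b_K/\Lambda\le b'_K\le\Lambda b_K\quad\text{for all circuits }K\text{ disjoint from }Z:=W(\tau)\cup U. \tag{5}$$

*Proof:* Fix $K$ and choose $j\in K$ with $b_j=b_K$. Given the other noises, $|\lambda_K\nu(\tau)|<b_K/\Lambda$ confines $\nu_j(\tau)$ to an interval of length at most $2b_j/(\Lambda\lambda_{\min})$. This has probability at most $1/(4N_c)$, and a union bound gives the first claim.

If $K$ avoids $W(\tau)$, then $\lambda_KD(\tau)=\lambda_K\nu(\tau)$. At a typical time its absolute value lies in $[b_K/\Lambda,b_K]$. Hence $(x(t),b)$ satisfies (4) with $U=W(\tau)$ and $U'=W(t)$. Comparing this interval with (4) gives (5). ∎

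The next two lemmas supply all our lower bounds.

**Lemma 2.** Let $(x,\nu)$ and $(x',\nu')$ be jointly distributed. Suppose that:

1. the law of $\nu$ given $x$, and that of $\nu'$ given $x'$, satisfy Assumption 1 with bounds $b$ and $b'$, respectively;
2. $Cx+\nu$ and $Cx'+\nu'$ differ in at most $2q$ entries almost surely;
3. $\|x-x'\|\ge2\Delta$ with positive probability.

Then there are scenarios with bounds $b$ and $b'$ that produce identical data and almost surely satisfy $\|x(t)-x'(t)\|\ge2\Delta$ infinitely often. In particular, if $b_{\mathcal S},b'_{\mathcal S}\le1$, every gain for $\mathcal S$ is at least $\Delta$.

*Proof:* Take an independent copy at each time. Split the differing entries into two groups of size at most $q$. Let $D(t)$ equal the second vector on the first group and the first vector elsewhere. Then $D(t)$ is an admissible corruption of both vectors.

For each scenario, let $\mathcal F_t$ be generated by the earlier copies and that scenario's current signal. The event in 3) occurs infinitely often. Whenever it occurs, the common estimate is at distance at least $\Delta$ from one of the two signals. ∎

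For sets $S,S'$ and a vector $y\ne0$, define

$$\mu_j=\begin{cases}0,&j\in S,\\ 2c_jy,&j\in S'\setminus S,\\ c_jy,&j\notin S\cup S'.\end{cases}$$

Fix $B\ge1+2\|Cy\|$, and put $b_j=1$ on $S$ and $b_j=B$ elsewhere. Define $\mu'$ and $b'$ by exchanging $S$ and $S'$.

**Lemma 3.** Suppose $c_jy\ne0$ for at most $2q$ indices in $S\cap S'$. Let $\omega$ and $\omega'$ be uniform on $\prod_j[-b_j,b_j]$ and $\prod_j[-b'_j,b'_j]$. Suppose they can be coupled so that, for an event $G$ of positive probability:

1. given $G$, each of $\omega-\mu$ and $\omega'-\mu'$ is uniform on $[-1,1]^N$;
2. outside $G$, the vectors $\omega$ and $\omega'$ differ in at most $2q$ entries.

Then Lemma 2 applies with $L=1$ and $\Delta=\|y\|$.

*Proof:* Independently of the coupling and of each other, draw a uniform sign $\sigma$ and a uniform $u\in[-1,1]^N$. Define

$$
(x,\nu,x',\nu')=\begin{cases}(-\sigma y,\ \sigma\omega,\ -\sigma y,\ \sigma\omega')&\text{outside }G,\\(-\sigma y,\ \sigma\mu+u,\ \sigma y,\ -\sigma\mu'+u)&\text{on }G.\end{cases}
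$$

Given $\sigma$, the vector $\nu$ has the law of $\sigma\omega$. It is therefore uniform on its box and independent of $x$.

Let $\sigma'=-\sigma$ on $G$ and $\sigma'=\sigma$ otherwise. This is a uniform sign independent of the coupling and of $u$. Since $x'=-\sigma'y$, the same argument applies to $(x',\nu')$.

Outside $G$, the measurement vectors differ in at most $2q$ entries. On $G$, their $j$-th entries both equal

- $u_j-\sigma c_jy$ for $j\in S\setminus S'$;
- $u_j+\sigma c_jy$ for $j\in S'\setminus S$;
- $u_j$ for $j\notin S\cup S'$.

On $S\cap S'$ they differ only where $c_jy\ne0$. Finally, $\|x-x'\|=2\|y\|$ on $G$. ∎

**Theorem 1.** Under Assumptions 1 and 2, a specification $\mathcal S$ is attainable if and only if

$$S\cap S'\text{ is }2q\text{-redundant for all confusable }S,S'\in\mathcal S. \tag{6}$$

If (6) holds, then for every $T$ there is a rule such that, with probability at least $1-e^{-T/8}$,

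$$\|\hat x(t)-x(t)\|\le2\kappa\Lambda^{2N}b_{\mathcal S}\quad\text{for all }t\ge T. \tag{7}$$

*Proof:*

**1) if:** For each $\tau\le T$, choose an explanation $(x',b')$ of $(\tau,t)$ that minimizes $b'_{\mathcal S}$, and set $\hat x_\tau(t)=x'$. The minimum is attained, because the problem splits into finitely many linear programs bounded below by zero. If there is no explanation, set $\hat x_\tau(t)=0$. Let $\hat x(t)$ be the coordinatewise median of these $T$ candidates.

Suppose $\tau$ is typical, and put $r=b_{\mathcal S}$. By Lemma 1, the chosen explanation has $b'_{\mathcal S}\le r$. Among the $2N+1$ intervals $(\Lambda^ir,\Lambda^{i+1}r]$, $0\le i\le2N$, one contains no entry of $b$ or $b'$. Write it as $(\rho,\Lambda\rho]$, and let

$$S=\{j:b_j\le\rho\},\qquad S'=\{j:b'_j\le\rho\}.$$

Both sets belong to $\mathcal S$. Take $Z$ from (5). A circuit $K\subseteq S\setminus Z$ has $b'_K\le\Lambda\rho$, hence $b'_K\le\rho$, so $K\subseteq S'\setminus Z$. The converse holds by symmetry. Thus $S$ and $S'$ are confusable.

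By (6), the set $(S\cap S')\setminus(W(t)\cup U')$ has rank $n$. On this set, $|c_j(x'-x(t))|\le2\rho$. By (1), $\hat x_\tau(t)$ satisfies the bound in (7) for every $t$.

By Lemma 1 and the Azuma–Hoeffding inequality, more than half of the times $\tau\le T$ are typical with probability at least $1-e^{-T/8}$. The median then satisfies (7). Using $T=t$ at time $t$ and applying the Borel–Cantelli lemma gives (3).

**2) only if:** Let $S,S'\in\mathcal S$ be confusable through $Z$, and suppose $S\cap S'$ is not $2q$-redundant.

*Case 1: $|S\triangle S'|\le2q$.* Choose $y\neq0$ with $c_jy\ne0$ for at most $2q$ indices in $S\cap S'$. Draw the pairs $(\omega_j,\omega'_j)$ independently over $j$, with equal entries outside $S\triangle S'$ and independent entries inside it. The event

$$G=\{\|\omega-\mu\|\le1,\ \|\omega'-\mu'\|\le1\}$$

satisfies Lemma 3. Since $y$ can be scaled arbitrarily, no gain is finite, even for $L=1$.

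*Case 2: $|S\triangle S'|>2q$.* Put

$$A=S\setminus(S'\cup Z),\qquad A'=S'\setminus(S\cup Z),\qquad I=(S\cap S')\setminus Z .$$

We may assume $A\ne\emptyset$. No $j\in A$ lies in a circuit of $S\setminus Z$, since that circuit would also lie in $S'$. So there is a vector $z_j$ with $c_jz_j=1$ and $c_lz_j=0$ for all other $l\in S\setminus Z$. Define $z_j$ for $j\in A'$ in the same way, using $S'\setminus Z$.

Let all $\xi_j,u_j$ be independent and uniform on $[-1,1]$. For $B\ge1$, set

$$x=B\sum_{j\in A}\xi_jz_j,\qquad x'=B\sum_{j\in A'}\xi_jz_j .$$

On $Z$, let $\nu_j=\nu'_j=u_j$. Outside $Z$, let $\nu_j=Y_j-c_jx$ and $\nu'_j=Y_j-c_jx'$, where $Y_j=u_j$ on $I$ and $Y_j=B\xi_j+u_j$ otherwise. The two measurement vectors then agree outside $Z$.

Given $x$, the entries of $\nu$ are independent. On $S\cup Z$ they equal $u_j$. Each remaining entry has density at most $1/(2B)$ and absolute value at most $LB$, where

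$$L=2+\max_l\sum_{j\in A\cup A'}|c_lz_j|$$

does not depend on $B$. Assumption 1 therefore holds with bounds $1$ on $S\cup Z$ and $LB$ elsewhere. The same is true of $(x',\nu')$ with $S'$ in place of $S$.

The vector $(x-x')/B$ is almost surely nonzero, and its law does not depend on $B$. Lemma 2 with $B\to\infty$ rules out a finite gain for this $L$. ∎

**Corollary 1.** Under Assumptions 1 and 2:

(a) For every $C$, the family of all $3q$-redundant sets is attainable, provided it is nonempty.

(b) If every $n$ rows of $C$ are independent and $1\le k\le N$, then $\mathcal S_k$ is attainable if and only if

$$k\ge\min\Big\{n+3q,\ \frac{N+n}{2}+q\Big\}. \tag{8}$$

If (8) fails, no rule has finite gain even for uniform noise. In the scalar case with $N\ge4q$, condition (8) reads $k\ge3q+1$.

*Proof:* (a) Let $S,S'$ be $3q$-redundant and confusable through $Z$. Both $S\setminus Z$ and $S'\setminus Z$ are 1-redundant, so each is the union of its circuits. They are therefore equal, and $|S\triangle S'|\le2q$. One of $S\setminus S'$ and $S'\setminus S$ has at most $q$ elements. Hence $S\cap S'$ is obtained from a $3q$-redundant set by at most $q$ deletions, and (6) holds.

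(b) Here a set is $p$-redundant exactly when it has at least $n+p$ elements. If $k\ge n+3q$, use (a). If $2k-N\ge n+2q$, any two members of $\mathcal S_k$ have a $2q$-redundant intersection.

Otherwise, choose two $k$-sets with $\max\{k-q,\,2k-N,\,0\}<n+2q$ common elements. Their symmetric difference has size at most $2q$, so Case 1 applies. ∎

**Remark 1.** If $b$ is known, it suffices that every member of $\mathcal S$ is $2q$-redundant. Fitting all but $q$ readings of the best member within their bounds gives error at most $2\kappa b_{\mathcal S}$. Case 1 with $S=S'$ shows that this condition is also necessary.

**Remark 2.** Some assumption beyond boundedness is needed for learning. With arbitrary bounded noise, an outcome on $G$ in Lemma 3 can be repeated at every sample, whether or not $S$ and $S'$ are confusable. In the scalar case this forces $k>N/2+q$, a range the ordinary median already covers.

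The additional $q$ sensors in Corollary 1 are due to the attacker's ability to move. Without it, one additional sensor is enough.

**Proposition 1.** Suppose also that $W(t)\subseteq W$ for a fixed unknown set with $|W|\le q$. Then the family $\mathcal S$ of $(2q+1)$-redundant sets, if nonempty, admits gain $\kappa(1+\Lambda)$.

*Proof:* For each $(q+1)$-redundant set $J$, let

$$\pi_J(t)=\max_{\tau\le t}\ \min_z\ \max_{j\in J}|D_j(\tau)-c_jz|.$$

Choose $J$ minimizing $\pi_J(t)$, and output its best fit $z$ to $D(t)$. Comparing with $S\setminus W$ for the best $S\in\mathcal S$ gives $\pi_J(t)\le b_{\mathcal S}$.

Almost surely some time $\tau$ is typical. Let $t\ge\tau$. Every $j\in J\setminus W$ lies in a circuit $K\subseteq J\setminus W$, so

$$b_j\le\Lambda|\lambda_KD(\tau)|\le\Lambda\pi_J(t)\le\Lambda b_{\mathcal S}.$$

Thus $|c_j(z-x(t))|\le(1+\Lambda)b_{\mathcal S}$ on $J\setminus W$, and (1) applies. ∎

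### B. A polynomial-time rule with optimal gain

The gain in (7) grows rapidly with $N$. In the scalar case, this dependence can be removed entirely. Fix $3q<k\le N$ and set

$$s=\min\{k-3q,\ q\},\qquad \varepsilon=\frac{s}{4q},\qquad \Gamma=\frac{400L}{\varepsilon}.$$

Sensors $i$ and $j$ *agree at level $\rho$* at time $\tau$ if $|D_i(\tau)-D_j(\tau)|\le2\rho$. Let $F_{ij}(\rho)$ be the fraction of times $\tau\le T$ at which they agree. Define weights

$$w_j(\rho)=\sum_{i\ne j}\big(F_{ij}(\rho)-\varepsilon\big)_+ . \tag{9}$$

A *weighted median* is a reading with at most half of the total weight strictly on each side of it.

**Algorithm 1 (Agreement-weighted median).**

1. List the distinct values among $0$ and $|D_i(\tau)-D_j(\tau)|/2$, for $\tau\le T$, as $0=\rho_0<\dots<\rho_p$.
2. At time $t\ge T$, compute a weighted median $M_l$ of $D(t)$ with weights $w(\rho_l)$, for each $l$.
3. Output $\hat x(t)=M_l$ for the smallest $l$ such that $|M_l-M_{l'}|\le2\Gamma\rho_{l'}$ for all $l'>l$.

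Since $p\le N^2T$, the number of operations is polynomial in $N$ and $T$.

The analysis rests on an event that involves only the noise. Write $\langle\cdot\rangle$ for the average over $\tau\le T$. Sensors $i\neq j$ *collide* at time $\tau$ if

$$|\nu_i(\tau)-\nu_j(\tau)|\le4\max\{b_i,b_j\}/\Gamma .$$

For nonempty $J$, let $\ell_J(\tau)$ be the largest number of values $\nu_j(\tau)$, $j\in J$, in a closed interval of length $4\min_{j\in J}b_j/\Gamma$. Put $\ell_\emptyset=0$. Let $E$ be the event that

$$\big\langle\mathbf 1\{i,j\text{ collide}\}\big\rangle\le\varepsilon/10\quad\text{for all }i\ne j, \tag{10}$$

$$\big\langle(\ell_J-1-q/2)_+\big\rangle\le\varepsilon|J|/4\quad\text{for all }J\subseteq[N]. \tag{11}$$

**Lemma 4.** $\mathbb P(E)\ge1-N^2e^{-\varepsilon T/8}$.

*Proof:* Given $\mathcal F_\tau$, a pair collides with probability at most $4L/\Gamma=\varepsilon/100$. Its indicator $X$ therefore satisfies $\mathbb E[e^{2X}\mid\mathcal F_\tau]\le\exp(e^2\varepsilon/100)$. By iterated conditioning and Markov's inequality, (10) fails for this pair with probability at most

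$$\exp\big(-\varepsilon T(1/5-e^2/100)\big)\le e^{-\varepsilon T/8}.$$

Now fix $J$ with $|J|=m\ge1$. For $j\in J$, let $X_j$ count the other noises of $J$ in the interval of the prescribed length with left endpoint $\nu_j$. Then $\ell_J-1=\max_jX_j$. Given $\mathcal F_\tau$ and $\nu_j$, the variable $X_j$ is a sum of independent indicators, each of mean at most $2L/\Gamma=\varepsilon/200$. Hence

$$\mathbb E\big[e^{4(\ell_J-1-q/2)_+}\mid\mathcal F_\tau\big]\le1+me^{-2q}\exp(e^4m\varepsilon/200)\le e^{7m\varepsilon/8}.$$

The last step uses three facts: $1+\alpha e^\beta\le e^{\alpha+\beta}$ for $\alpha,\beta\ge0$; $e^{-2q}\le e^{-2}/q\le4e^{-2}\varepsilon$; and $4e^{-2}+e^4/200<7/8$. So (11) fails for $J$ with probability at most $e^{-m\varepsilon T/8}$.

Let $\delta=e^{-\varepsilon T/8}$. The lemma is trivial if $N\delta>1/2$. Otherwise, since $N\ge4$, the total failure probability is at most

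$$\binom N2\delta+\sum_{m\ge1}(N\delta)^m\le\binom N2\delta+2N\delta\le N^2\delta. \qquad∎$$

**Lemma 5.** On $E$, for every $\rho\ge b_{(k)}$ and every $t$, each weighted median of $D(t)$ with weights $w(\rho)$ is within $\Gamma\rho$ of $x(t)$.

*Proof:* Fix $\rho$ and $t$, and let

$$P=\{j:|D_j(t)-x(t)|>\Gamma\rho\},\qquad H=\{j\in P:b_j>\Gamma\rho\},\qquad Q=P\setminus H.$$

Then $Q\subseteq W(t)$, so $|Q|\le q$. For a set $X$, put $\Phi(X)=\sum_{\{i,j\}\subseteq X}(F_{ij}-\varepsilon)_+$, summed over pairs of distinct sensors. Pairs that meet both $P$ and its complement cancel in the identity

$$\sum_{j\notin P}w_j-\sum_{j\in P}w_j=2\big(\Phi(P^c)-\Phi(P)\big).$$

It is therefore enough to prove $\Phi(P^c)>\Phi(P)$. In the rest of the proof, "attacked" refers to a past time $\tau\le T$, and $a=a(\tau)=|W(\tau)\cap P|$.

*Lower bound on $\Phi(P^c)$.* At least $3q+s$ sensors have $b_j\le\rho$, and those in $P$ belong to $Q$. Fix $2q+s$ of them outside $P$. At time $\tau$, at most $q-a$ of these are attacked, so at least $q+a+s$ agree pairwise. Moreover,

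$$\binom{q+a+s}2\ge\binom{q+a}2+a+sq+\binom s2,\qquad sq+\binom s2=\frac{s}{2q+s}\binom{2q+s}2.$$

Since $\varepsilon<s/(2q+s)$, it follows that

$$\Phi(P^c)\ge\Big\langle\binom{q+a+s}2\Big\rangle-\varepsilon\binom{2q+s}2>\Big\langle\binom{q+a}2+a\Big\rangle. \tag{12}$$

*Upper bound on $\Phi(P)$.* For a pair in $P$, split its agreement frequency as

$$F_{ij}=F^0_{ij}+F^1_{ij}+F_{i\to j}+F_{j\to i}.$$

The terms count the following agreements:

- $F^0_{ij}$: each of the two sensors is attacked or belongs to $Q$;
- $F^1_{ij}$: neither is attacked, and at least one belongs to $H$;
- $F_{i\to j}$: $i$ is attacked, while $j\in H$ is not.

An agreement counted by $F^1_{ij}$ is a collision, so $F^1_{ij}\le\varepsilon/10$. With $\theta=9\varepsilon/20$, this gives

$$(F_{ij}-\varepsilon)_+\le F^0_{ij}+(F_{i\to j}-\theta)_++(F_{j\to i}-\theta)_+ .$$

For $i\in P$, let $J_i=\{j\in H\setminus\{i\}:F_{i\to j}>\theta\}$. When $i$ is attacked, let $g_i$ and $h_i$ count the unattacked sensors of $Q$ and of $J_i$, respectively, that agree with $i$. At other times put $g_i=h_i=0$. Summing the last inequality over pairs yields

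$$\Phi(P)\le\Big\langle\binom q2+\binom a2\Big\rangle+\sum_{i\in P}\big(\langle g_i+h_i\rangle-\theta|J_i|\big). \tag{13}$$

The sensors counted by $g_i$ and $h_i$ have their noises in one interval of length $4\rho$. Also, $\rho<b_j/\Gamma$ on $J_i$. Hence $h_i\le\ell_{J_i}$ and $g_ih_i\le f_i$, where $f_i$ is the number of colliding pairs in $Q\times J_i$.

If $g_i\le q/2$, then $g_i+h_i\le q+1+(\ell_{J_i}-1-q/2)_+$. If $g_i>q/2$, then $g_i+h_i\le q+2f_i/q$. So at every time,

$$g_i+h_i\le(q+1)\mathbf 1\{i\in W(\tau)\}+(\ell_{J_i}-1-q/2)_++2f_i/q .$$

By (10) and (11), the last two terms have total average at most $\varepsilon|J_i|/4+\varepsilon|J_i|/5=\theta|J_i|$. Substituting in (13),

$$\Phi(P)\le\Big\langle\binom q2+\binom a2+(q+1)a\Big\rangle=\Big\langle\binom{q+a}2+a\Big\rangle .$$

Together with (12), this proves the lemma. ∎

**Theorem 2.** Consider the scalar case under Assumptions 1 and 2, with $3q<k\le N$. With probability at least $1-N^2e^{-sT/(32q)}$, Algorithm 1 satisfies

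$$|\hat x(t)-x(t)|\le4800\,L\max\Big\{1,\frac q{k-3q}\Big\}\,b_{(k)}\quad\text{for all }t\ge T. \tag{14}$$

Run with $T=t$, it has this gain in the sense of (3).

*Proof:* Work on $E$. Put $r=b_{(k)}$, and let $l^*$ be the largest index with $\rho_{l^*}\le r$. Since $w(\rho_{l^*})=w(r)$, Lemma 5 gives $|M_{l^*}-x(t)|\le\Gamma r$. It also gives $|M_{l'}-x(t)|\le\Gamma\rho_{l'}$ for $l'>l^*$.

So $l^*$ passes the test in Step 3, and the selected index is at most $l^*$. The output is therefore within $2\Gamma\rho_{l^*}\le2\Gamma r$ of $M_{l^*}$. Its error is at most $3\Gamma r$, which is (14). Lemma 4 and the Borel–Cantelli lemma complete the proof. ∎

The factor $q/(k-3q)$ in (14) cannot be avoided by any rule.

**Theorem 3.** In the scalar case with uniform noise ($L=1$), let $\gamma^*$ be the infimum of the gains for $\mathcal S_k$ over all rules, where $1\le k\le N$.

(a) If $N<2k-2q$, then $\gamma^*=1$.

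(b) If $N\ge2k-2q$ and $k\le3q$, then $\gamma^*=\infty$.

(c) If $N\ge2k-2q$ and $k>3q$, then

$$\frac1{30}\max\Big\{1,\frac q{k-3q}\Big\}\le\gamma^*\le4800\max\Big\{1,\frac q{k-3q}\Big\}.$$

*Proof:* We first show that $\gamma^*\ge1$ in all cases. Take all $b_j=1$ and $0<y<1$. Let $x=\pm y$ with equal probabilities, and let $Y=Cx+\nu$ with independent uniform noise. Put $x'=-x$ if $\|Y\|\le1-y$, and $x'=x$ otherwise. The two conditional densities of $Y$ coincide on this cube, so $(x',Y)$ has the law of $(x,Y)$. Lemma 2 with $\nu'=Y-Cx'$ gives $\gamma^*\ge y$. Now let $y\to1$.

In (a), at least $k-q>N/2$ readings are within $b_{(k)}$ of $x(t)$, and so is their ordinary median. Part (b) follows from Corollary 1(b). The upper bound in (c) is Theorem 2.

For the lower bound in (c), we may assume $q\ge30s$ with $s=k-3q$. Choose $k$-sets $S,S'$ with $|S\cap S'|=2q$. Then $S\setminus S'$ and $S'\setminus S$ each have $q+s$ elements. Let $O=[N]\setminus(S\cup S')$ and

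$$h=\lfloor q/(30s)\rfloor,\qquad y=2h,\qquad B=4h+1\le q/(6s).$$

Let $\Omega=\{-2h,\dots,2h\}^{q+s}$, and call $v\in\Omega$ *rich* if it has at least $2s$ zero entries. The number of zeros of a uniform $v$ is binomial with mean $m=(q+s)/B\ge6s$. By Chebyshev's inequality, $v$ fails to be rich with probability at most $9/(4m)<1/2$.

We can therefore match every vector that is not rich with a distinct rich one. This gives an involution $\varphi$ of $\Omega$ such that at least one of $v,\varphi(v)$ is always rich. Undoing the match of $v^*=(2h,\dots,2h)$ gives an involution $\varphi^*$ that fixes $v^*$ and has the same property at every other vector.

Define integer vectors $\beta,\beta'$ as follows.

- Set $\beta=0$ on $S$ and $\beta'=0$ on $S'$.
- On $O$, let $\beta=\beta'$ have independent entries uniform on $\{-2h,\dots,2h\}$.
- On $S'\setminus S$, let $\beta$ equal an independent uniform $V\in\Omega$.
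- On $S\setminus S'$, let $\beta'=\varphi^*(V)$ if $\beta_j=h$ for all $j\in O$, and $\beta'=\varphi(V)$ otherwise.

Put $\omega=2\beta+u$ and $\omega'=2\beta'+u$, with an independent uniform $u\in[-1,1]^N$. Since $\varphi$ and $\varphi^*$ are bijections, both vectors have the uniform laws required in Lemma 3.

Let $G$ be the event that $V=v^*$ and $\beta_j=h$ throughout $O$. On $G$, we have $\omega-\mu=\omega'-\mu'=u$. Outside $G$, one of the two blocks is rich, so $\omega$ and $\omega'$ differ in at most $2(q+s)-2s=2q$ entries. Lemmas 2 and 3 give $\gamma^*\ge2h\ge q/(30s)$. ∎

## V. Detection and Isolation

To declare a reading wrong, a rule needs a bound on its own error. The bounds of Section IV involve the unknown $b$ and cannot be evaluated on board.

Call $\mathcal S$ *certifiable* if, for every $L$, there are a constant $\gamma$ and a rule that also outputs a radius $R(t)$ such that, in every scenario, almost surely

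$$\|\hat x(t)-x(t)\|\le R(t)\le\gamma\,b_{\mathcal S}\quad\text{for all large }t. \tag{15}$$

**Theorem 4.** Under Assumptions 1 and 2, $\mathcal S$ is certifiable if and only if each of its members is $4q$-redundant.

*Proof:*

**1) if:** Let $X_\tau(t)$ be the set of $x'$ for which some $(x',b')$ explains $(\tau,t)$. Suppose $\tau$ is typical. Then $x(t)\in X_\tau(t)$.

Take any explanation, the corresponding $Z$ in (5), and a set $S\in\mathcal S$ attaining $b_{\mathcal S}$. The set $S\setminus Z$ is $2q$-redundant, so it is the union of its circuits. By (5), $b'_j\le\Lambda b_{\mathcal S}$ on $S\setminus Z$. Deleting $W(t)\cup U'$ leaves rank $n$, and (1) gives

$$\|x'-x(t)\|\le\kappa(1+\Lambda)b_{\mathcal S}.$$

Let $X(t)$ consist of the points that lie in more than half of the sets $X_\tau(t)$, $\tau\le t$. Output a point of $X(t)$ and its diameter, or zeros if $X(t)$ is empty or unbounded.

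Almost surely, most times $\tau\le t$ are typical for all large $t$. Then $x(t)\in X(t)$, and every point of $X(t)$ lies in $X_\tau(t)$ for some typical $\tau$. This gives (15) with $\gamma=2\kappa(1+\Lambda)$.

**2) only if:** Suppose $S\in\mathcal S$, and some $y\ne0$ has $c_jy\ne0$ for at most $4q$ indices in $S$. Delete at most $2q$ of these indices to obtain a set $S'$ containing at most $2q$ of them.

The construction in Case 1 of Theorem 1 applies to $S,S'$, and it does not require $S'\in\mathcal S$. The two scenarios share their data, and the radius must eventually be valid in both. Hence $R(t)\ge\|y\|$ infinitely often. The first scenario has $b_{\mathcal S}\le1$, so scaling $y$ contradicts (15). ∎

Given (15) and a tolerance $\vartheta\ge0$, flag reading $j$ when

$$|D_j(t)-c_j\hat x(t)|>\vartheta+\|c_j\|_1R(t).$$

By the triangle inequality, after the transient every flagged reading has $|\nu_j+\eta_j|>\vartheta$. Conversely, every reading whose error exceeds $\vartheta+2\gamma\|c_j\|_1b_{\mathcal S}$ is flagged. The test isolates wrong readings without identifying their cause. This is unavoidable, because an attacked good sensor can imitate an unattacked poor one exactly.

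## VI. Control

Assumption 1 allows $x(t)$ to depend on earlier measurements, so all our upper bounds hold in closed loop. Consider a sampled linear loop, such as a cooperative cruise controller that uses the fused distance in place of the true one:

$$\chi(t+1)=A_c\chi(t)+B_c\big(\hat x(t)-x(t)\big)+d(t).$$

Here $x(t)$ is a function of the state $\chi(t)$, and $d$ is an exogenous input. Let $\chi^\circ$ be the trajectory with $\hat x=x$.

**Corollary 2.** If $A_c$ is Schur stable, Assumptions 1 and 2 hold, and the rule has gain $\gamma$ for $\mathcal S$, then almost surely

$$\limsup_{t\to\infty}\|\chi(t)-\chi^\circ(t)\|\le\gamma\,b_{\mathcal S}\sum_{i\ge0}\|A_c^iB_c\|.$$

*Proof:* The difference is the convolution of $\hat x-x$ with the summable sequence $A_c^iB_c$. Any finite initial segment of errors has a vanishing effect, so (3) gives the claim. ∎

With Algorithm 1, the long-run effect of the range sensors on each vehicle is thus governed by its $(3q+1)$-th best sensor. We make no claim of uniformity in the platoon length.

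## VII. Examples

**Example 1.** Take the scalar case with $q=1$. Three good sensors alone give gain 1. If a fourth sensor is poor and the rule does not know which one it is, Theorem 3(b) shows that no multiple of $b_{(3)}$ bounds the error. With four good sensors, Theorem 2 gives an error of order $b_{(4)}$ in the presence of any number of poor ones. For failure probability $\delta$, it needs $\lceil32\ln(N^2/\delta)\rceil$ samples, all of which may be attacked.

**Example 2.** Prior structure can lower the requirement. In the scalar case, take disjoint groups $S_1,S_2$ of $2q+1$ sensors each, say optical sensors and radars. Let $\mathcal S$ consist of the sets that contain a whole group.

Two members containing the same group satisfy (6). Suppose instead that $S\supseteq S_1$ and $S'\supseteq S_2$ are confusable through $Z$. The circuits are the pairs of sensors, and one of $S\setminus Z$, $S'\setminus Z$ has at least two elements. These two sets are therefore equal, and $|S\cap S'|\ge|(S_1\cup S_2)\setminus Z|\ge2q+2$. By Theorem 1, a rule can match the better group up to a constant without knowing which it is.

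**Example 3.** Let $N\ge10$ sensors measure projections of a planar position along pairwise nonparallel directions, and let $q=2$. Known bounds require 6 good sensors. Unknown bounds require 8 by Corollary 1. Certification requires 10 by Theorem 4.

## VIII. Conclusion

Under Assumptions 1 and 2, we have characterized the worst-case accuracy that can be learned from linear measurements under time-varying attacks. The classical $2q$-redundancy of the good sensors must in general be raised to $3q$ for estimation, and to $4q$ for certified estimation. For a scalar variable with uniform noise, the agreement-weighted median or the ordinary median attains the optimal finite gain up to an absolute constant.

The constants are not optimized, and the upper bounds use knowledge of $L$. The lower bounds rely on an attacker who sees the current noise, on events that are rare but recur forever, and on signals that may jump between samples. They do not exclude lower thresholds for average error, or for signals with an accurate dynamic model.
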